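# Probabilistic tubes within a logarithmic factor of the optimum for model predictive safety certification of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic model predictive safety certification makes any learning-based controller safe by reserving part of the constraint set for a tube that absorbs the noise. This paper shows that a nearly smallest tube can be attained without dynamic programming. We consider known linear systems, symmetric polytopic tubes, and any exogenous disturbance process whose future can be sampled given its past. The disturbance need not be independent, symmetric or integrable. Suppose some causal controller keeps $M$ outputs, counted over a finite horizon, within $\rho$ with probability $1-\delta$. Given $\rho$, our controller keeps them within $O(\rho\log(M/\varepsilon))$ with probability $1-3\delta-\varepsilon$, using polynomially many samples and convex programs. Linear feedback can lose a factor of order $\sqrt n$ in dimension $n$. The basis is a certainty equivalence principle for $\ell_q$ costs with $q>2$: for every integrable disturbance, a deterministic predictive controller that receives only conditional means is within a factor $3q$ of optimal. With this information the order $q$ cannot be improved. For controllable systems, overlapping horizons give a safety filter that satisfies chance constraints at all times for every learner.

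## I. Introduction

A safety filter sits between a learning algorithm and a plant, and changes the proposed input when it cannot certify that the constraints will hold. For linear systems with unbounded noise, Wabersich, Hewing, Carron and Zeilinger [1] obtained such a filter, called PMPSC, by splitting the state into a nominal part and an error. The learner steers the nominal part, which is never reset. The error evolves under a fixed linear feedback and lies in a tube with a prescribed probability. This tube is subtracted from the constraints, and the learner may use what remains.

The size of the tube therefore determines what can be learned, and whether the filter is feasible at all. A linear tube is easy to compute, but says little about the smallest tube that feedback could achieve. Finding that tube is a multistage chance-constrained problem over all causal policies. It is nonconvex, state grids grow exponentially with the dimension, and scenario trees grow exponentially with the horizon.

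Our starting point is that the safety argument of [1] does not need the error feedback to be linear. We replace it by a second, deterministic predictive controller, whose cost remembers the largest value that each constraint has been predicted to take. This memory allows a comparison with any other controller, even one that knows the disturbance law and has unlimited computing power. Under chance constraints a competitor may also ignore rare events, which can dominate a mean forecast. We deal with this by simulating a sequence of medians and stopping it when they become inconsistent.

*Contributions:* For known linear dynamics, exogenous additive disturbances and symmetric polytopic tubes, we prove the following.

1. For integrable disturbances, conditional means suffice to minimize a finite-horizon $\ell_q$ cost, $q>2$, within a factor $3q$. The factor does not depend on the system, the horizon or the disturbance law (Theorem IV.2).
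2. For arbitrary disturbances with a conditional simulator, any given achievable finite-horizon tube is attained with polynomial effort, up to a logarithmic factor in size and an increase in risk from $\delta$ to $3\delta+\varepsilon$ (Theorem IV.4). This is the main result.
3. For controllable systems, the construction gives a safety filter for all times. Here the competitor's risk is measured over windows of fixed length (Theorem IV.7).
4. For independent disturbances, one recorded trajectory replaces the simulator. If they are also symmetric, no data are needed, and bounded model errors can be included (Section V).

Section VI shows that controllers using only conditional means must lose a logarithmic factor, and that linear feedback can lose a polynomial one. We do not prove that the logarithm is necessary when a simulator is available.

## II. Related Work

Stochastic tube methods with closed-loop guarantees are analyzed and compared in [2], [3]. Later work covers sub-Gaussian noise [4], feedback gains optimized online [5], exact convex formulations over affine policies [6], and tubes calibrated from data [7]. These methods predict the error under linear or affine feedback, and do not bound their conservatism relative to unrestricted policies. In two-stage robust optimization, affine policies are known to lose a square root of the dimension [8].

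Optimal safety probabilities are characterized by dynamic programming [9], [10], and the scalable approximation in [9] uses open-loop inputs. For convex multistage problems, general complexity bounds are exponential in the horizon [11], in the state dimension [12], or in the inverse accuracy per stage [13]. We know of no earlier method that, with polynomial effort, approximates the best causal controller under chance constraints for arbitrary disturbance processes.

For quadratic costs, Simon [14] and Theil [15] showed that replacing disturbances by their conditional means is optimal. Theorem IV.2 extends this principle to $\ell_q$ costs, with a loss of optimal order. Its closest methodological relative is greedy online load balancing, which is $O(q)$-competitive in $\ell_q$ [16]. Loads only increase, however, whereas control plans have signs and can be revised.

Several tools are borrowed. Potentials involving a running maximum belong to Burkholder's method [17], which was used to design online algorithms in [18]. The median in Section IV-B is that of Nemirovsky and Yudin, see [19]. The use of one recorded trajectory is in the spirit of single-sample prophet inequalities [20]. The examples adapt the lower bound for online set cover [21] and Sobczyk's Hadamard construction [22].

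## III. Preliminaries and Problem Statement

### A. Notation

Absolute values and maxima of vectors are componentwise. The Minkowski sum and Pontryagin difference are written $\oplus$ and $\ominus$, and $\mathrm e$ is Euler's number. Sequences indexed by $t=0,\dots,T$ are zero at $t=-1$. Ties in convex programs are broken by least Euclidean norm, so all selections are measurable.

### B. Problem statement

Consider the system

$$x(k+1)=Ax(k)+Bu(k)+w(k),\tag{1}$$

with known matrices and measured state $x(k)\in\mathbb R^n$. The information at time $k$ is $\mathcal F_k=\sigma(\zeta_0,\dots,\zeta_k)$, where the observed vector $\zeta_{k+1}$ contains $w(k)$ and any side information. The process $\zeta$ is exogenous, meaning that the inputs do not affect it. Given a constraint set $\mathcal K$, a filter must ensure

$$\Pr\big((x(k),u(k))\in\mathcal K\big)\ge p\qquad\text{for all }k\ge0,\tag{2}$$

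whatever inputs $u_{\mathcal L}(k)$ the learner proposes. Following [1], write $x=z+e$ and $u=v+\mu$, with $z(0)=x(0)$ and

$$z(k+1)=Az(k)+Bv(k),\qquad e(k+1)=Ae(k)+B\mu(k)+w(k).\tag{3}$$

The shape of the tube is a bounded polytope

$$\mathcal T=\{(e,\mu):\|Ce+D\mu\|_\infty\le1\},$$

where $C$ and $D$ have $r$ rows. On a horizon $T\ge1$, we stack the outputs $Ce(t)+D\mu(t)$, $t=0,\dots,T$, into a vector $y\in\mathbb R^M$ with $M=r(T+1)$. A controller is *causal* if $\mu(t)$ is $\mathcal F_t$-measurable.

**Definition III.1.** The pair $(\rho,\delta)$, with $\rho>0$, is *achievable* if some causal controller has an output $y^*$ with $\Pr(\|y^*\|_\infty>\rho)\le\delta$. ◁

Private randomization does not enlarge this class, since one can fix a seed that is at least as good as average.

**Assumption III.2 (Simulator).** Given any history $\zeta_0,\dots,\zeta_t$, one call to a simulator returns an independent sample from the conditional law of $\zeta_{t+1},\dots,\zeta_T$. ◁

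### C. Plans

Let $W\in\mathbb R^M$ be the output caused by the disturbances alone. Let $\mathcal V_t$ be the subspace of outputs caused by inputs at times $t,\dots,T$ alone. Then

$$\mathcal V_0\supseteq\mathcal V_1\supseteq\dots\supseteq\mathcal V_{T+1}=\{0\}.$$

A *plan* is an adapted sequence with $U_t-U_{t-1}\in\mathcal V_t$. Every causal controller defines a plan, with $U_t$ the effect of its inputs up to time $t$. Conversely, every plan can be executed, because its increments do not change past inputs. In both cases $y=W+U_T$.

Let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t^\perp$, and define the seminorm

$$[a]_t=\min_{b\in\mathcal V_{t+1}}\|a+b\|_\infty .$$

It measures the part of $a$ that cannot be corrected after time $t$, and is computed by a linear program. For every plan and $s\le t$,

$$[a]_s\le[a]_t,\qquad [a+U_t]_s=[a+U_s]_s,\qquad [W+U_t]_t\le\|y\|_\infty .\tag{4}$$

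The finite-horizon proofs use only that the subspaces are nested. They remain valid if $e(0)$ is a decision made at time $0$, which merely enlarges $\mathcal V_0$.

## IV. Safety certification with nonlinear tubes

### A. Certainty-equivalent tube controller

Fix $q>2$. For $a\in\mathbb R$ and $s\ge0$, define

$$\phi(a,s)=\begin{cases}|a|^q,&|a|\ge s,\\[2pt] \tfrac12\big(s^q+|a|^{2q}/s^q\big),&|a|<s,\end{cases}\qquad \Phi(Y,S)=\sum_{i=1}^M\phi(Y_i,S_i).$$

As a function of $a$, $\phi$ is strictly convex, coercive and continuously differentiable.

The controller receives adapted forecasts $f_t$ of $W$ and computes

$$\begin{aligned}Y_t&=\arg\min\big\{\Phi(Y,S_{t-1}):\ Y\in Y_{t-1}+f_t-f_{t-1}+\mathcal V_t+\mathcal B_t\big\},\\ S_t&=\max(S_{t-1},|Y_t|).\end{aligned}\tag{5}$$

Here $Y_t$ is the predicted output and $S_t$ is its running maximum. The compact convex set $\mathcal B_t$ is a tolerance, equal to $\{0\}$ unless stated otherwise. The selected elements of $\mathcal V_t$ are the increments of the plan. If $\beta_t$ is the selected element of $\mathcal B_t$, the realized output is

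$$y=Y_T-\sum_{t=0}^T\beta_t+W-f_T.\tag{6}$$

The following inequality holds for any filtration.

**Lemma IV.1.** Let $Z_0,\dots,Z_T$ be an $\mathbb R^M$-valued martingale in $L^q$, and put $d_t=Z_t-Z_{t-1}$. Let $Y$ be adapted, with $S_t=\max_{s\le t}|Y_s|$. Let $\mathcal A$ be the event that

$$\Phi(Y_t,S_{t-1})\le\Phi(Y_{t-1}+d_t,S_{t-1})\qquad\text{for }t=0,\dots,T.\tag{7}$$

Then, with $c_0=\sqrt{2\mathrm e+2}<3$,

$$\mathbb E\big[\|Y_T\|_q^q\,\mathbf 1_{\mathcal A}\big]\le(c_0q)^q\,\mathbb E\|Z_T\|_q^q.\tag{8}$$

In particular, if $\|Z_T\|_\infty\le R$ almost surely, then

$$\Pr\big(\mathcal A\cap\{\|Y_T\|_\infty>7.5\,qR\}\big)\le M\mathrm e^{-q}.\tag{9}$$

◁

*Proof.* From the first time at which (7) fails, redefine $Y_t=Y_{t-1}+d_t$. The new process is adapted and agrees with the old one on $\mathcal A$. We may therefore assume that (7) always holds.

The definition of $\phi$ gives $\phi(a,s)=\phi(a,\max(s,|a|))$ and

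$$\tfrac12\max(s,|a|)^q\le\phi(a,s)\le\max(s,|a|)^q.$$

Hence $\Phi_t:=\Phi(Y_t,S_t)=\Phi(Y_t,S_{t-1})$ satisfies

$$\tfrac12\|S_t\|_q^q\le\Phi_t\le\big\|S_{t-1}+|d_t|\big\|_q^q.$$

By induction, $S_t\in L^q$.

The derivatives in $a$ satisfy $|\phi'|\le q|a|^{q-1}$ and, almost everywhere, $\phi''\le2q^2|a|^{q-2}$. Separating the cases $|d|\le s/(q-1)$ and $|d|>s/(q-1)$ shows that

$$(s+|d|)^{q-2}\le\mathrm e\,s^{q-2}+(q|d|)^{q-2}.$$

For $|a|\le s$, Taylor's formula thus yields

$$\phi(a+d,s)\le\phi(a,s)+\phi'(a,s)\,d+\mathrm e\,q^2s^{q-2}d^2+q^q|d|^q.$$

Apply this to the right side of (7), sum over $t$, and take expectations. The linear term vanishes for $t=0$ and has mean zero for $t\ge1$. Therefore

$$\tfrac12\mathbb E\|S_T\|_q^q\le\mathrm e\,q^2\sum_{i,t}\mathbb E\big[S_{t-1,i}^{q-2}d_{t,i}^2\big]+q^q\sum_t\mathbb E\|d_t\|_q^q.\tag{10}$$

Write $\bar s^{\,q}=\mathbb E\|S_T\|_q^q$ and $\bar z^{\,q}=\mathbb E\|Z_T\|_q^q$. Since $Z$ is a martingale and $S$ is nondecreasing,

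$$\mathbb E\big[S_{t-1,i}^{q-2}d_{t,i}^2\big]=\mathbb E\big[S_{t-1,i}^{q-2}(Z_{t,i}^2-Z_{t-1,i}^2)\big]\le\mathbb E\big[S_{t,i}^{q-2}Z_{t,i}^2\big]-\mathbb E\big[S_{t-1,i}^{q-2}Z_{t-1,i}^2\big].$$

This step is the reason for the memory in the cost. After telescoping, Hölder's inequality bounds the first sum in (10) by $\bar s^{\,q-2}\bar z^2$.

For the second sum, consider the linear map that sends a scalar terminal value to its martingale differences, from $L^p(\Omega)$ to $L^p(\Omega\times\{0,\dots,T\})$. Its norm is $1$ for $p=2$ and at most $2$ for $p=\infty$. By the Riesz–Thorin theorem it is at most $2^{1-2/q}$ for $p=q$. The second sum is thus at most $2^{q-2}\bar z^{\,q}$, and

$$\bar s^{\,q}\le2\mathrm e\,q^2\bar z^2\,\bar s^{\,q-2}+2q^2\bar z^2(2q\bar z)^{q-2}.$$

Either $\bar s\le2q\bar z$, or this inequality gives $\bar s^2\le(2\mathrm e+2)q^2\bar z^2$. Both cases imply (8). Markov's inequality and $\mathrm e\,c_0<7.5$ give (9). ∎

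**Theorem IV.2 (Certainty equivalence).** Let the disturbances be integrable, with any joint law, and let $q>2$. Run (5) with $f_t=\mathbb E[W\mid\mathcal F_t]$. Then, for the output $y^*$ of every causal controller,

$$\big(\mathbb E\|y\|_q^q\big)^{1/q}\le3q\,\big(\mathbb E\|y^*\|_q^q\big)^{1/q}.$$

◁

*Proof.* We may assume $y^*=W+U_T^*\in L^q$. Put $Z_t=\mathbb E[y^*\mid\mathcal F_t]$. The vector $\Pi_t(y^*-W)=\Pi_tU^*_{t-1}$ is integrable. It is zero for $t=0$ and $\mathcal F_{t-1}$-measurable for $t\ge1$. Hence $\Pi_t(Z_t-f_t)=\Pi_t(Z_{t-1}-f_{t-1})$, that is,

$$d_t\in f_t-f_{t-1}+\mathcal V_t.\tag{11}$$

So $Y_{t-1}+d_t$ is feasible in (5), and (7) holds almost surely. Since $f_T=W$, we have $y=Y_T$, and (8) proves the claim. ∎

### B. Probabilistic tube controller

Mean forecasts are inadequate under chance constraints. A disturbance that is zero with probability $1-\delta$ can have an arbitrarily large mean, and cancelling this mean in advance creates a large error on the likely event. Ideally we would discard the scenarios on which the best controller fails, but those are unknown. We use a necessary condition for success that can be tested by sampling.

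Given $\rho>0$ and $\varepsilon\in(0,1)$, set

$$q=\lceil\ln(4M/\varepsilon)\rceil\ge3,\qquad J_1=18q,\qquad J_2=144q(T+1)^2,\qquad\gamma=\frac{\rho}{T+1}.\tag{12}$$

*Median.* At time $t$, simulate $J_1$ continuations, with disturbance outputs $W^1,\dots,W^{J_1}$. Let $c_t$ be the first $W^j$ such that $[W^j-W^l]_t\le2\rho$ for more than half of the indices $l$. If there is none, let $c_t=W^1$. Note that $c_T=W$.

*Stopping.* Let $\sigma$ be the first time $t$ such that

$$[c_t-c_s]_s>6\rho\quad\text{for some }s<t,$$

and let $\sigma=T+1$ if there is none. Define $\widetilde W=c_{\sigma-1}$, the last median before an inconsistency.

*Forecast.* Let $\hat f_t$ be the average of $J_2$ independent samples of $\widetilde W$, conditional on $\zeta_0,\dots,\zeta_t$ and $c_0,\dots,c_t$. To obtain one sample, simulate one continuation and compute new medians at its future times.

*Control.* Run (5) with the forecasts $\hat f_t$ and $\mathcal B_t=[-2\gamma,2\gamma]^M$.

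Simulations are nested only two levels deep, whatever the horizon.

For the analysis, call an adapted sequence $f$ a *martingale modulo inputs* if, for each $t\ge1$, the vector $\Pi_t(f_t-f_{t-1})$ is integrable and has conditional mean zero at time $t-1$. The sequence itself need not be integrable. The next lemma, again for any filtration, turns a competitor that sometimes fails into a bounded martingale.

**Lemma IV.3.** Let $f$ be a martingale modulo inputs, $U^*$ a plan, and $\nu\le T$ a stopping time such that

$$[f_\nu+U^*_{\nu-1}]_{\nu-1}\le R\qquad\text{on }\{\nu\ge1\}.$$

Then there is a martingale $Z$ with $\|Z_T\|_\infty\le R$ whose increments satisfy (11), for all $t$, on $\{\nu=T\}$. ◁

*Proof.* Put $g_t=f_t+U_t^*$. On $\{\nu\ge1\}$, let $Z_T$ be a point of least maximum norm in $g_\nu+\mathcal V_\nu$. By assumption this norm is at most $R$. On $\{\nu=0\}$, let $Z_T=0$. Let $Z_t$ be the conditional mean of $Z_T$ at time $t$. As $Z_T$ is known at time $\nu$, we have $Z_\nu=Z_T$.

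We show by backward induction that

$$Z_t\in g_t+\mathcal V_t\qquad\text{on }\{\nu\ge\max(t,1)\}.\tag{13}$$

For $t=T$ this is the definition. If (13) holds for some $t\ge1$, then on $\{\nu\ge t\}$,

$$\Pi_tZ_t=\Pi_tg_{t-1}+\Pi_t(f_t-f_{t-1}).$$

This event is known at time $t-1$, so taking conditional means gives

$$Z_{t-1}\in g_{t-1}+\mathcal V_t\qquad\text{on }\{\nu\ge t\}.\tag{14}$$

Since $\mathcal V_t\subseteq\mathcal V_{t-1}$, this proves (13) for $t-1$ on $\{\nu\ge t\}$. On $\{\nu=t-1\ge1\}$ it holds by definition.

Relation (14) is trivial for $t=0$. Subtracting it from (13) on $\{\nu=T\}$, and using $U_t^*-U_{t-1}^*\in\mathcal V_t$, gives (11). ∎

**Theorem IV.4.** Let Assumption III.2 hold and let $(\rho,\delta)$ be achievable. The controller above satisfies

$$\Pr\big(\|y\|_\infty>70\,q\rho\big)\le3\delta+\varepsilon,\qquad q=\lceil\ln(4M/\varepsilon)\rceil,$$

where the probability is over the disturbances and the simulations. Each time step uses $O(q^2T^3)$ simulator calls, $O(q^3T^4)$ linear programs, and one convex program (5), all of polynomial size. ◁

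*Proof.* Let $U^*$ be a plan achieving $(\rho,\delta)$, with output $y^*$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and all simulations up to time $t$. The conditional law of $\widetilde W$ given $\mathcal G_t$ depends only on $\zeta_0,\dots,\zeta_t$ and $c_0,\dots,c_t$. It is the law that the forecast samples.

*1) The medians follow the competitor.* Let $\tau$ be the first $t$ with $[c_t+U_t^*]_t>3\rho$, and let $\tau=T+1$ if there is none.

The process $\pi_t=\Pr(\|y^*\|_\infty>\rho\mid\mathcal F_t)$ is a nonnegative martingale with mean at most $\delta$. By Doob's inequality, it ever exceeds $1/3$ with probability at most $3\delta$.

Suppose $\pi_t\le1/3$. By (4), each sample at time $t$ satisfies $[W^j+U_t^*]_t\le\rho$ with conditional probability at least $2/3$. Call such a sample good. By Hoeffding's inequality, more than half of the samples are good, except with probability $\mathrm e^{-J_1/18}=\mathrm e^{-q}$. In that case every good sample qualifies as a median. Moreover, every qualifying sample is within $2\rho$ of a good one, so $[c_t+U_t^*]_t\le3\rho$. Hence

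$$\Pr(\tau\le T)\le3\delta+(T+1)\mathrm e^{-q}\le3\delta+\varepsilon/4.\tag{15}$$

For $s<t<\tau$, (4) gives

$$[c_t-c_s]_s\le[c_t+U_t^*]_t+[c_s+U_s^*]_s\le6\rho.$$

Thus $\tau\le\sigma$. In particular, $\widetilde W=W$ on $\{\tau>T\}$.

*2) The exact forecasts admit a bounded martingale.* By the stopping rule,

$$[\widetilde W-c_t]_t\le6\rho\qquad\text{on }\{t<\sigma\}.\tag{16}$$

So $\Pi_{t+1}(\widetilde W-c_t)$ is bounded on this event, and we can define

$$f_t=\begin{cases}c_t+\mathbb E\big[\Pi_{t+1}(\widetilde W-c_t)\mid\mathcal G_t\big],&t<\sigma,\\ \widetilde W,&t\ge\sigma.\end{cases}$$

Let $t\ge1$. On $\{\sigma<t\}$ we have $f_t=f_{t-1}$. On $\{\sigma\ge t\}$, the identity $\Pi_t\Pi_{t+1}=\Pi_t$ gives

$$\Pi_t(f_t-c_{t-1})=\mathbb E\big[\Pi_t(\widetilde W-c_{t-1})\mid\mathcal G_t\big].$$

The right side is bounded, and its conditional mean given $\mathcal G_{t-1}$ is $\Pi_t(f_{t-1}-c_{t-1})$. Therefore $f$ is a martingale modulo inputs. By (16) and Jensen's inequality, we also have $[f_t-c_{t-1}]_{t-1}\le6\rho$ on $\{\sigma\ge t\}$.

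Take $\nu=\min(\tau,T)$. Then $\nu\le\sigma$ and $\nu-1<\tau$, so on $\{\nu\ge1\}$,

$$[f_\nu+U^*_{\nu-1}]_{\nu-1}\le[f_\nu-c_{\nu-1}]_{\nu-1}+[c_{\nu-1}+U^*_{\nu-1}]_{\nu-1}\le9\rho.$$

Lemma IV.3 provides a martingale with $\|Z_T\|_\infty\le9\rho$ that satisfies (11) on $\{\tau>T\}$.

*3) The sampled forecasts are accurate.* For $t\ge\sigma$ we have $\hat f_t=f_t$. For $t<\sigma$, replace each sample of $\widetilde W-c_t$ by its representative modulo $\mathcal V_{t+1}$ of least maximum norm. By (16) these representatives lie in $[-6\rho,6\rho]^M$. Their conditional mean equals $f_t-c_t$ modulo $\mathcal V_{t+1}$. Hoeffding's inequality in each coordinate gives

$$\Pr\big(\exists t:[\hat f_t-f_t]_t>\gamma\big)\le2M(T+1)\exp\Big(-\frac{J_2\gamma^2}{72\rho^2}\Big)\le2M^2\mathrm e^{-2q}\le\frac\varepsilon8.\tag{17}$$

*4) Conclusion.* Outside the events in (15) and (17),

$$d_t\in\hat f_t-\hat f_{t-1}+\mathcal V_t+\mathcal B_t\qquad\text{for all }t,$$

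so (7) holds. There we also have $\hat f_T=W$, and (6) gives $\|y\|_\infty\le\|Y_T\|_\infty+2\rho$. By (9), outside a further event of probability at most $\varepsilon/4$,

$$\|y\|_\infty\le67.5\,q\rho+2\rho\le70\,q\rho.$$

One step simulates $J_2$ paths. Each needs at most $1+TJ_1$ simulator calls and $O(TJ_1^2+T^2)$ evaluations of a seminorm, which gives the stated counts. ∎

### C. Safety certification for all times

To obtain (2), we run the finite-horizon controller on overlapping windows and blend the results.

**Assumption IV.5 (Recovery).** There are $h\ge1$ and $\kappa\ge1$ such that every state in the projection of $\mathcal T$ onto $\mathbb R^n$ can be steered to the origin in $h$ steps by a disturbance-free trajectory in $\kappa\mathcal T$. ◁

This holds for every controllable pair $(A,B)$. Fix an integer $N\ge2h\kappa$.

**Assumption IV.6 (Competitor).** Some causal controller for the error system, started at $e(0)=0$, leaves $\rho\mathcal T$ during any given $2N+1$ consecutive steps with probability at most $\delta$. ◁

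The competitor need not be known. A controller with risk $\delta_1$ at each single step satisfies the assumption with $\delta=(2N+1)\delta_1$.

Window $b\ge0$ consists of the nonnegative times in $[(b-1)N,(b+1)N]$. On it we run a virtual copy $(e_b,\mu_b)$ of the error system, driven by the measured disturbances and controlled as in Section IV-B. Window $0$ starts at zero. All other windows choose their initial state freely.

The weights $\lambda_b(k)=\max(0,1-|k/N-b|)$ sum to one. For $bN\le k<(b+1)N$, define the mismatch

$$\eta(k)=\frac{e_b(k+1)-e_{b+1}(k+1)}N .$$

At time $k+1$, start a recovery trajectory that steers $\eta(k)$ to the origin in $h$ steps with least peak output. The tube input $\mu(k)$ is $\sum_b\lambda_b(k)\mu_b(k)$ plus the current inputs of all recovery trajectories.

Given a tube $\mathcal R$, the nominal input is computed as in [1]:

$$\begin{aligned}\min\ &\|u_{\mathcal L}(k)-v_0-\mu(k)\|\\ \text{s.t. }&z_0=z(k),\quad z_H\in\mathcal Z_f,\\ &z_{i+1}=Az_i+Bv_i,\quad(z_i,v_i)\in\mathcal K\ominus\mathcal R,\quad0\le i<H.\end{aligned}\tag{18}$$

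Here $\mathcal K$ is compact and convex, and $\mathcal Z_f$ is a closed convex set that is control invariant under the tightened constraints. We apply $u(k)=v_0+\mu(k)$.

**Theorem IV.7.** Let Assumption III.2 hold on every window, and let Assumptions IV.5 and IV.6 hold. Take $q$ from (12) with $M=r(2N+1)$, and let $\mathcal R=140\,q\rho\,\mathcal T$. If (18) is feasible at $k=0$, then it is always feasible, and (2) holds for every learner with $p=1-9\delta-3\varepsilon$. ◁

*Proof.* The blends $\bar e=\sum_b\lambda_be_b$ and $\bar\mu=\sum_b\lambda_b\mu_b$ satisfy $\bar e(0)=0$ and

$$A\bar e(k)+B\bar\mu(k)+w(k)=\bar e(k+1)+\eta(k).$$

By superposition, $(e,\mu)$ is the sum of $(\bar e,\bar\mu)$ and the recovery trajectories. None of these depends on the learner.

Restricting the competitor to a window shows that $(\rho,\delta)$ is achievable there. Put $R=70q\rho$. By Theorem IV.4, each window stays in $R\mathcal T$, except with probability $3\delta+\varepsilon$.

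Fix $bN\le k<(b+1)N$. Since $h\le N$, only windows $b-1$, $b$ and $b+1$ affect $(e(k),\mu(k))$. Suppose they stay in $R\mathcal T$. Then the blend lies in $R\mathcal T$ by convexity. At most $h$ recovery trajectories are active, and each lies in $(2\kappa R/N)\mathcal T$. Thus $(e(k),\mu(k))\in2R\mathcal T=\mathcal R$ with probability at least $1-9\delta-3\varepsilon$.

The remaining argument is that of [1]. Shifting a solution of (18) and appending a terminal input gives a feasible solution at the next step. Hence $(z(k),v(k))\in\mathcal K\ominus\mathcal R$ always, and (2) follows. ∎

### D. Discussion

Take $\mathcal K=\mathcal T$, $x(0)=0$, $\mathcal Z_f=\{0\}$ and $\rho=1/(280q)$. The filter then leaves $\frac12\mathcal K$ to the nominal system. It meets the guarantee of Theorem IV.7 whenever any causal controller, of any structure, keeps the plant in $\mathcal K/(280q)$ with risk $\delta$ per window. In this sense the architecture of [1] loses only a logarithmic factor once its error feedback is allowed to be nonlinear.

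The recovery constants enter this factor only through $\log N$, although the computational effort is polynomial in $N$. The constants have not been optimized, and we make no claim about real-time performance.

## V. Data based design

The disturbances in [1] are independent. In that case no simulator is needed. Throughout this section, $w(t)$ is independent of $\mathcal F_t$ and $q$ is given by (12). No moments are assumed.

### A. Tubes from at most one recorded trajectory

**Theorem V.1.** Let $(\rho,\delta)$ be achievable.

(a) Suppose each $w(t)$ has the same law as $-w(t)$. Run (5) with $f_t$ equal to the output caused by $w(0),\dots,w(t-1)$, so that future disturbances are forecast as zero. Then

$$\Pr(\|y\|_\infty>23\,q\rho)\le2\delta+\varepsilon.$$

(b) Without symmetry, there is a controller that uses one independent recording $w'$ of the disturbance sequence and satisfies

$$\Pr(\|y\|_\infty>47\,q\rho)\le5\delta+\varepsilon,$$

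where the probability includes the recording.

Neither controller uses $\rho$, $\delta$ or the disturbance law. ◁

*Proof.* (a) Let $U^*$ and $\pi_t$ be as in the proof of Theorem IV.4. Let $\tau$ be the first $t$ with $[f_t+U_t^*]_t>\rho$, or $T+1$ if there is none.

If $\pi_t<1/2$, the convex set $\{a:[f_t+U_t^*+a]_t\le\rho\}$ has probability above $1/2$ under the symmetric law of $W-f_t$. It then contains a pair $\pm a$, and hence the origin. Doob's inequality therefore gives $\Pr(\tau\le T)\le2\delta$.

Put $\Delta_t=f_t-f_{t-1}$ and

$$f'_t=\sum_{s=1}^t\Delta_s\mathbf 1\{[\Delta_s]_{s-1}\le2\rho\}.$$

By symmetry and independence, $f'$ is a martingale modulo inputs. For $1\le s<\tau$, (4) gives $[\Delta_s]_{s-1}\le2\rho$, so $f'$ and $f$ agree before $\tau$. Lemma IV.3 thus applies to $f'$ with $\nu=\min(\tau,T)$ and $R=3\rho$. On $\{\tau>T\}$ we have $f'=f$, so (7) holds. Now (9) proves the claim.

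(b) Write $w=(w-w')+w'$ and add the inputs of two controllers.

The first is the controller of (a), which is shown only the symmetric sequence $w-w'$. The difference of two independent runs of the competitor achieves $(2\rho,2\delta)$ for this sequence, in the product filtration. The first output is therefore at most $46q\rho$, except with probability $4\delta+\varepsilon$.

The second controller minimizes the peak output for the known sequence $w'$ offline. It does at least as well as the competitor on $w'$, so its output is at most $\rho$, except with probability $\delta$. Adding the two bounds completes the proof. ∎

Either controller can be used on the windows of Section IV-C. The proof of Theorem IV.7 then doubles its radius and triples its risk.

### B. Bounded model errors

As in [1], let (1) contain an additional term $w_\theta(k)$ in a compact convex set $\mathcal W_\theta$. It may depend on states and inputs, and only the sum $w+w_\theta$ is measured. Assume that the learner and the model error do not anticipate the noise: both are adapted to a filtration $\mathcal G_k\supseteq\mathcal F_k$ of which $w(k)$ is independent. Let a gain $K$ and a set $\mathcal E\ni0$ satisfy $(A+BK)\mathcal E\oplus\mathcal W_\theta\subseteq\mathcal E$.

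Although the tube controller is nonlinear, the two uncertainties still combine by a Minkowski sum.

**Proposition V.2.** Let the noise be independent and symmetric, and let Assumptions IV.5 and IV.6 hold for the system without model error. Then there is a tube controller for which the conclusion of Theorem IV.7 holds, for all such learners, with

$$\mathcal R=46\,q\rho\,\mathcal T\oplus\{(e,Ke):e\in\mathcal E\},\qquad p=1-6\delta-3\varepsilon.$$

◁

*Proof.* On each window, run the controller of Theorem V.1(a) on the measured sum, with $\mathcal B_t=-G_t\mathcal W_\theta$. Here $G_t$ maps a disturbance at time $t-1$ to the stacked output. Window $b$ thereby selects $\hat w_b(k)\in\mathcal W_\theta$, and $Y_T$ is the output of a virtual copy driven by $w+w_\theta-\hat w_b$.

The choice $\hat w_b=w_\theta$ is feasible. The feasible set of (5) therefore contains $Y_{t-1}+\Delta_t+\mathcal V_t$, where $\Delta_t$ is caused by $w$ alone. The proof of Theorem V.1(a), in the filtration $\mathcal G$, gives the same bound on $Y_T$.

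After blending, the part of the disturbance not yet accounted for is $\sum_b\lambda_b(k)\hat w_b(k)\in\mathcal W_\theta$. Let it drive one more error component under the feedback $K$. This component stays in $\mathcal E$, and the proof of Theorem IV.7 applies by superposition. ∎

## VI. Examples: Limits of linear feedback and of mean forecasts

**Proposition VI.1.** For every $n\ge2$ that is a power of two, there is a system with $n$ states, $r=2n$, and bounded symmetric i.i.d. noise with the following properties. A nonlinear controller stays in $\mathcal T$ surely. Under every affine disturbance feedback, at each time $k\ge1$, some output has magnitude at least $\sqrt n/2$ with probability at least $1/(4n)$. ◁

*Proof.* Let $Q$ be the symmetric orthogonal Sylvester–Hadamard matrix, with entries $\pm1/\sqrt n$. Take $A=B=0$ and outputs $(e-Q\mu,\mu)$, so that $e(k)=w(k-1)$. Let $w$ be uniform on the $4n$ vectors $\pm\sqrt n\,\iota_j$ and $\pm\sqrt n\,Q\iota_j$, where $\iota_j$ are the standard basis vectors. Choosing $\mu=Qe$ for the first kind and $\mu=0$ for the second keeps all outputs in $[-1,1]$.

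An affine feedback has the form $\mu(k)=\Lambda w(k-1)+\mu'$, with $\mu'$ independent of $w(k-1)$. Since

$$\operatorname{tr}(I-Q\Lambda)+\operatorname{tr}(\Lambda Q)=n,$$

one of the $2n$ diagonal entries of these matrices is at least $1/2$. The corresponding pair of noise values contributes $\pm a$ to one output, with $a\ge\sqrt n/2$. Whatever $\mu'$ is, one of the two signs gives magnitude at least $a$. ∎

At risk $1/(8n)$, every affine tube for this system thus has radius at least $\sqrt n/2$. Section V gives radius $O(\log n)$ without knowledge of the noise law.

The second example shows that Theorems IV.2 and V.1(a) have the optimal order in $q$ and $M$, respectively.

**Proposition VI.2.** For every $L\ge2$ there is a system with $T=L$ and $M\le16^L$ with the following property. For every possibly randomized controller that is given only past disturbances and conditional means, there is an independent, symmetric, bounded disturbance sequence, not identically distributed, for which $(1,0)$ is achievable but

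$$\Pr(\|y\|_\infty\ge L/4)\ge1/2.$$

Such controllers therefore lose a factor of at least $(\ln M)/12$. In Theorem IV.2, no such controller can replace $3q$ by $q/400$. ◁

*Proof.* For each binary string $a$ of length less than $L$, introduce a state $\xi_a(t+1)=w_a(t)$, an input $\mu_a$, and two signals

$$\chi_{a0}=\xi_a/2+\mu_a,\qquad\chi_{a1}=\xi_a/2-\mu_a.$$

For $\alpha\in\{0,1\}^L$, let $\alpha^\ell$ be its prefix of length $\ell$ with the last bit flipped. For every $\alpha$ and every $s\in\{\pm1\}^L$, include the output

$$\sum_{\ell=1}^Ls_\ell\,\chi_{\alpha^\ell}(t-L+\ell),\tag{19}$$

where the delays are realized by shift registers. Also include all states and inputs as outputs. Then $r\le2\cdot4^L$ and $M\le16^L$.

Each string $\alpha$ defines a disturbance law. For $\ell=1,\dots,L$, the component $w_a(\ell-1)$ is an independent random sign, where $a$ is the prefix of $\alpha$ of length $\ell-1$. All other components vanish. Under every one of these laws, future disturbances have conditional mean zero.

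A controller that knows $\alpha$ routes each sign entirely to the next prefix of $\alpha$. A sum (19) indexed by a string $\alpha'$ then has at most one nonzero term, at the first position where $\alpha'$ and $\alpha$ differ. Hence $(1,0)$ is achievable.

Now fix a controller that does not know $\alpha$, and draw $\alpha$ uniformly. At time $\ell$, the two signals below the current prefix have magnitudes summing to at least $1$. The bit $\alpha_\ell$ is still independent of everything the controller has seen. So $|\chi_{\alpha^\ell}(\ell)|\ge1/2$ with conditional probability at least $1/2$. The number of such times stochastically dominates a binomial variable with parameters $(L,1/2)$, and is at least $L/2$ with probability at least $1/2$. On that event, a suitable $s$ makes (19) at least $L/4$ at time $L$. By averaging, the probability bound holds for some fixed $\alpha$.

Finally, $L/4\ge(\ln M)/12$. For $L=\lceil q\rceil$, the ratio of the costs in Theorem IV.2 is at least $2^{-1/q}(L/4)/16^{L/q}>q/400$. ∎

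## VII. Conclusion

For known linear systems and symmetric polytopic tubes, any achievable tube can be attained up to a logarithmic factor in size, with risk $3\delta+\varepsilon$ in place of $\delta$. This requires only polynomially many conditional simulations of the exogenous disturbance and polynomially many convex programs. For controllable systems, the resulting controller can replace the linear error feedback in probabilistic model predictive safety certification. The logarithm is unavoidable for controllers that rely on mean forecasts. We leave open how far it can be reduced with a simulator, and whether the factor three in risk can be removed.
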